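# Query-decision Regression from Minimum Steiner Tree to Shortest Path: The Price of the Task Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ vertices has hidden edge weights, and we may look at its minimum Steiner trees for sets of exactly $k$ terminals. How short a path can we guarantee between two given vertices? One tree gives the approximation ratio $k-1$. We prove that for every fixed $\varepsilon>0$ and all $k\ge n^{\varepsilon}$, the best possible ratio is
$$\Theta\Big(\frac{n\log(n-k+2)}{n-k+1}\Big).$$
In particular, trees that span half of the vertices determine shortest paths within $\Theta(\log n)$. The upper bound comes from a deterministic polynomial-time learner, which achieves $4\log_2 k$ for all $n\ge 2k$. The lower bound holds for randomized learners that see every tree. We also show that non-adaptive samples are exponentially less efficient than adaptive ones, and that the ratio becomes bounded at $n=\exp(k^{\Theta(1)})$.

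## 1 Introduction

An optimal decision carries information about the objective that produced it. Inverse optimization uses this information to find weights under which the observed decisions are optimal [3,4,6]. Many weights usually fit the same observations, however, and they may disagree about a decision of a different kind.

**Tree-to-Path.** Tong, Zhao and Samizadeh [10], building on [9], introduced query-decision regression with task shifts, in which solutions to one problem are used to solve another on the same hidden weights. Their Tree-to-Path setting predicts shortest paths from minimum Steiner trees. They study whether their hypothesis space contains a good predictor, and they evaluate the transfer experimentally. This leaves open whether the samples determine a good predictor. We ask how much is lost in the shift itself, for the best learner with unlimited data, and how the loss depends on the size of the terminal sets.

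The closest theory concerns other forms of non-numerical feedback. Comparisons between walks suffice to find an exact shortest path [5]. Rankings by distance determine a metric minimum spanning tree within $O(\log\log n)$ [7], and in fact within a constant [8]. Steiner trees on large terminal sets do not supply such comparisons, and a shortest path may be absent from all of them. The only earlier guarantee we know for Tree-to-Path is $k-1$, which follows from a standard exchange argument.

**Contribution.** Let $\rho(n,k)$ be the best achievable ratio. We determine its order in the following ranges.

| Range | $\rho(n,k)$ |
|---|---|
| $k\le n\le 2k$ | $\Theta\big(n\log(n-k+2)/(n-k+1)\big)$ |
| $2k\le n\le k^{O(1)}$ | $\Theta(\log k)$ |
| $n\ge k^{21k^3}$ | at most $17$ |

Between the last two ranges, our bounds differ by a factor $O(\log\log_k n)$, and the ratio remains unbounded as long as $n\le\exp(k^{o(1)})$. The upper bounds in the first two ranges use at most $n^2$ adaptive queries. With independent samples, as in [10], a ratio of $O(\log k)$ requires $\exp(\Omega(k/\log k))$ trees. The proofs of the theorems are in the appendix.

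## 2 Preliminaries

Let $G=(V,E)$ be a known connected undirected graph on $n$ vertices, with unknown positive weights $w$ and distance $d$. For the stochastic graphs of [10], $w$ is the vector of mean weights. We assume that $w$ is *generic*: distinct edge sets have distinct weights. This amounts to consistent tie-breaking. We write $T(S)$ for the minimum Steiner tree of $S\subseteq V$. The symbol $\log$ denotes the base-two logarithm.

**Definition 1 (Price of the Task Shift).** Let $2\le k\le n$. A learner receives $G$ and distinct vertices $s,t$. It may query sets $S$ of exactly $k$ vertices, and it sees the edge set of each $T(S)$, without weights. It then outputs an $s$–$t$ path $P$, possibly at random. Its *ratio* is the supremum of $\mathbb E[w(P)]/d(s,t)$ over all instances on $n$ vertices. The infimum of this ratio over all learners is $\rho(n,k)$.

Two parameters appear throughout:
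$$Q=\Big\lceil\frac{n-1}{n-k+1}\Big\rceil,\qquad m=\min\{k,\;n-k+2\}.$$

**Definition 2 (Segments).** A *key vertex* of a Steiner tree is a terminal or a vertex of degree at least three. The key vertices cut the tree into paths called *segments*.

A minimum Steiner tree with $k$ terminals has at most $2k-2$ key vertices. The next two facts are standard. The first is the key-path exchange of Steiner tree local search (see [11]).

**Lemma 1.** *Suppose that $T$ is the unique minimum Steiner tree of $S$.*

*(a) If a subpath $\sigma$ of a segment lies on the path of $T$ from $x$ to $y$, then $w(\sigma)\le d(x,y)$.*

*(b) If an edge of a minimum spanning tree of $G$ has both ends in $T$, then it belongs to $T$.*

*Proof.* For (a), replace $\sigma$ by a shortest $x$–$y$ path. For (b), suppose that such an edge $e$ is missing. The path of $T$ between its ends has an edge $e'$ across the cut that $e$ defines in the spanning tree. Then $w(e')\ge w(e)$, and $T-e'+e$ contradicts uniqueness. ∎

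**Remark 1 (Fitting the Weights Is Not Enough).** Take a triangle $s,t,v$ with $w(sv)=w(vt)=2$, and attach all other vertices to $v$ as leaves. For $k\ge3$, every value $w(st)>2$ gives the same trees. The estimate $w(st)=3$ fits all samples and predicts the edge $st$, whose true weight can be arbitrarily large.

**Remark 2 (Exact Samples Are Necessary).** In the same graph, let $k\ge4$ and make the leaf edges very heavy. For any fixed $\alpha>1$, all trees with the right leaf edges are then $\alpha$-approximate, whatever the weights of the triangle. Arbitrary $\alpha$-approximate samples therefore permit no finite ratio.

## 3 A Warm-up Method: TP-One

TP-One queries one set containing $s$ and $t$ and returns the $s$–$t$ path of the answer. This path has at most $k-1$ segments, because each interior key vertex has its own terminal at or behind it. By Lemma 1(a), each segment weighs at most $d(s,t)$. The ratio is therefore at most $k-1$.

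Polynomially many samples chosen in advance do little better.

**Theorem 1.** *A learner that chooses $M\ge1$ queries non-adaptively, possibly at random, has ratio at least $(k-2)/(4\ln(4kM))$.*

This covers independent samples from any query distribution that does not depend on the weights.

## 4 An Adaptive Method: TP-Gap

### 4.1 Overall Framework

Call a path of $G$ *short* if it weighs at most $d(s,t)$. TP-Gap maintains a simple connected graph $\Gamma$ on a subset of $V$ containing $s$ and $t$. Each edge $uv$ of $\Gamma$ stores a $u$–$v$ path that is known to be short. The hop distance from $s$ to $t$ in $\Gamma$ is thus a certified approximation ratio.

While this distance is large, the learner leaves a wide gap in $\Gamma$ free of terminals. A Steiner tree that crosses the gap cannot branch at every step, since it would become too large. It must therefore reveal a new short path.

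### 4.2 Query Design

Let $h$ be the least nonnegative integer with $3\cdot2^h>m$.

**Lemma 2.** *Let $\Gamma$ be a connected graph with positive integer vertex masses $\mu$ of total $n$. Suppose that the hop distance from $s$ to $t$ exceeds $(2h+1)Q$. Then one can find in polynomial time a set $R\ni s,t$ such that:*

*(i) $R$ induces a connected subgraph of $\Gamma+st$;*

*(ii) $|R|\le k\le\mu(R)$;*

*(iii) every subtree of $\Gamma$ containing $R$ has a vertex outside $R$ of degree at most two.*

The set $R$ may be too small to query, and extra terminals may change its tree. We pad $R$ along a forest whose edges are guessed to lie in the minimum spanning tree. The mass of a vertex is the number of terminals that its tree in this forest can supply. If the padding interferes, the answer either refutes a guess or enlarges $\Gamma$.

### 4.3 TP-Gap

**Algorithm 1 (TP-Gap).**

1. Run TP-One. Let $\Gamma$ be the path whose edges represent the segments of its output. Set $E'=E$.
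2. While the hop distance from $s$ to $t$ in $\Gamma$ exceeds $(2h+1)Q$:
   - Choose a spanning forest $F$ of $(V,E')$ in which each tree contains exactly one vertex of $\Gamma$, its root. Let $\mu(u)$ be the number of vertices in the tree rooted at $u$.
   - Take $R$ from Lemma 2. Extend it to a $k$-set $S$ by repeatedly adding a child in $F$ of a vertex already chosen. Let $F_S$ consist of the parent edges of $S\setminus R$.
   - Query $T=T(S)$, and let $T_R$ be its smallest subtree containing $R$. Apply the first rule that fits:
     - **(a)** If an edge of $F_S$ is missing from $T$, delete it from $E'$.
     - **(b)** If $T_R$ has a vertex outside $\Gamma$, add its vertices and edges to $\Gamma$.
     - **(c)** Otherwise, add each segment of $T_R$, taken with respect to the terminal set $R$, to $\Gamma$ as an edge between its ends.
3. Concatenate the paths stored along a minimum-hop $s$–$t$ path of $\Gamma$, and remove cycles.

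**Theorem 2.** *TP-Gap makes at most $n^2$ queries, runs in polynomial time, and has ratio at most $(2h+1)Q\le 2Q\log m$. For $n\ge 2k$, its ratio is at most $4\log k$.*

**Remark 3 (The Opposite Shift).** Path-to-Tree has no such guarantee. Split the vertices of $K_k$ at random into two classes, with tiny weights inside the classes and weight $1$ across. Every edge is a shortest path, so the paths reveal nothing. Any spanning tree has $(k-1)/2$ crossing edges in expectation, while the optimum has at most one.

## 5 Limits of the Transfer

### 5.1 Optimality of TP-Gap

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $2\le k\le n$,*
$$\rho(n,k)\ \ge\ c_0\,\frac{Q\log m}{\log(2\log_k n)}.$$
*The bound holds even if the learner sees $T(S)$ for every $S$ with $|S|\ge k$.*

**Corollary 1.** *For every fixed $\varepsilon>0$ and all $k\ge n^\varepsilon$, we have $\rho(n,k)=\Theta\big(n\log(n-k+2)/(n-k+1)\big)$.*

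The proof builds a layered graph with weights in $[1,2)$ in which every large optimal tree passes through many layers. The layers then connect $s$ to $t$ at little extra cost, so a direct edge $st$ never appears in an answer. A complete tree does not suffice as the layered graph, because sparse terminal sets can avoid its Steiner vertices. We provide Steiner vertices for every scale of sparsity, and order their weights so that no component can substitute a connection from a lower layer.

### 5.2 Very Large Graphs

Some dependence on $n$ in the denominator of Theorem 3 is unavoidable.

**Theorem 4.** *If $n\ge k^{21k^3}$, then $\rho(n,k)\le17$.*

The learner here is randomized, uses all the trees, and is not claimed to be efficient. The proof finds terminals whose optimal tree is nearly as expensive as a star, which keeps its branch points close to the center of that star. It uses a first-moment count of cheap trees, in the spirit of [1].

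By Theorem 3, $\rho(n,k)\to\infty$ when $k\to\infty$ and $\log\log n=o(\log k)$. Thus the graph size at which the ratio becomes bounded is $\exp(k^{\Theta(1)})$.

## 6 Future Directions

The order of $\rho(n,k)$ remains open when $n$ is superpolynomial in $k$ but below the range of Theorem 4. We also do not know whether a deterministic learner can achieve a constant ratio on very large graphs. Finally, one could replace paths by Steiner trees on $r<k$ terminals. This would be a counterpart to the theorem of Borchers and Du [2], which approximates large Steiner trees by small components when the weights are known.

## Appendix A: Proofs

The lower-bound instances are described with ties. We make them generic by an arbitrarily small perturbation, small enough that every minimum Steiner tree after the perturbation was also minimum before it. Both lower bounds use the following observation: if an edge belongs to none of the observed trees, then raising its weight changes none of them.

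### A.1 Proof of Theorem 1

Let $L=\lfloor (k-2)/\ln(4kM)\rfloor$. It suffices to prove the bound $(L+1)/4$, so assume $L\ge1$.

In the complete graph, put $s$ in layer $0$, put $t$ in layer $L+1$, and give every other vertex an independent uniform layer in $\{1,\dots,L\}$. Edges within a layer or between consecutive layers have weight $1$. The edge $st$ has weight $2$, and all other edges have weight $L+1$. Every $s$–$t$ path other than $st$ weighs at least $L+1$.

With probability at least $1-MLe^{-(k-2)/L}\ge3/4$, every query meets all of the layers $1,\dots,L$. On this event no answer contains $st$. Indeed, the vertices of such a tree would contain an $s$–$t$ path of unit edges, and one of these edges could replace $st$.

If the learner outputs $st$ with positive probability on this event, then raising $w(st)$ makes its ratio unbounded. Otherwise its ratio, averaged over the layers, is at least $\frac34\cdot\frac{L+1}{2}>\frac{L+1}{4}$. ∎

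### A.2 Proof of Theorem 2

*Proof of Lemma 2.* Let $\delta$ be the hop distance in $\Gamma$, and let $L=\delta(s,t)$. Give each vertex the level
$$\ell(v)=\big\lfloor(\delta(s,v)-\delta(t,v)+L)/2\big\rfloor .$$
Then $\ell(s)=0$, $\ell(t)=L$, and the levels of adjacent vertices differ by at most one. The level never increases along a shortest path toward $s$, and never decreases along one toward $t$.

The levels $1,\dots,L-1$ contain $Q$ disjoint blocks of $2h+1$ consecutive levels. Their total mass is at most $n-2<Q(n-k+1)$. Hence the vertex set $W$ of some block satisfies
$$|W|\le\mu(W)\le n-k.$$

Every vertex outside $W$ reaches $s$ or $t$ without entering $W$. Starting from $R=\{s,t\}$, add neighbors outside $W$ one at a time until $\mu(R)\ge k$. This gives (i). It also gives (ii), since $|R|\le\mu(R)<k$ before each addition.

Suppose that a subtree $\tau\supseteq R$ violates (iii). Its $s$–$t$ path has a vertex $v$ on the middle level of $W$. All vertices within $h$ steps of $v$ in $\tau$ lie in $W$, so they have degree at least three in $\tau$. There are at least $3\cdot2^h-2$ of them, which gives $3\cdot2^h\le n-k+2$. There are also at least $3\cdot2^h$ vertices at distance $h+1$ from $v$, and hence at least that many leaves. All leaves lie in $R$, so $3\cdot2^h\le k$. This contradicts $3\cdot2^h>m$. ∎

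We now show that the algorithm maintains two invariants: $E'$ contains the minimum spanning tree of $G$, and all paths stored in $\Gamma$ are short. Both hold initially. The first ensures that $F$ exists, and (ii) ensures that $S$ exists.

By (i) and the second invariant, every partition of $R$ into two nonempty parts separates a pair at distance at most $d(s,t)$. Lemma 1(a) therefore gives:

$(*)$ Every edge of $T_R$ is short, and every segment of $T(R)$ is short.

Consider the three rules.

**Rule (a).** The deleted edge has both ends in $S$ and is missing from $T$. By Lemma 1(b), it is not in the minimum spanning tree.

**Rule (b).** The added edges are short by $(*)$. The graph $\Gamma$ stays connected and gains an edge.

**Rule (c).** Each edge of $F_S$ has an end outside $\Gamma$, so $F_S$ and $T_R$ are edge-disjoint parts of $T$. Since $T(R)\cup F_S$ connects $S$,
$$w(T_R)+w(F_S)\le w(T)\le w(T(R))+w(F_S).$$
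Thus $T_R=T(R)$, and its segments are short by $(*)$. Viewed as edges, they form a tree on vertices of $\Gamma$. This tree contains $R$, and all its other vertices have degree at least three. By (iii), one of its edges is new to $\Gamma$.

Each round therefore deletes an edge from $E'$ or adds one to $\Gamma$. The number of queries is at most $1+(|E|-n+1)+\binom n2\le n^2$, and the output weighs at most $(2h+1)Q\,d(s,t)$.

Finally, $2h+1\le2\log m$. This is clear for $h=0$, and otherwise it follows from $3\cdot2^{h-1}\le m$. For $n\ge2k$ we have $Q\le2$ and $m=k$. ∎

### A.3 Proof of Theorem 3

**The layered graphs.** Fix an integer $A\ge2$. We define a weighted graph $X_c$ for each $c\in\{1,\dots,A\}\cup\{2A,4A,8A,\dots\}$. Its vertices have levels $0,\dots,c-1$, exactly $2^c$ of them have level $0$, and its edges join consecutive levels.

The graph $X_1$ consists of two isolated vertices. For $c>1$, let $(a,b)=(1,c-1)$ if $c\le A$, and let $(a,b)=(c/2,c/2)$ otherwise. Take an auxiliary complete binary tree of height $b$, and build $X_c$ as follows.

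- For each of its $2^b$ leaves $p$, take a copy $B_p$ of $X_a$.
- For each $i\in\{0,\dots,a-1\}$, take a copy $Y_i$ of $X_b$, with its levels raised by $i+1$.
- For each $i$, assign distinct lowest-level vertices $u_{i,I}$ of $Y_i$ to the $2^b-1$ internal nodes $I$ of the binary tree. These vertices are *hubs*.
- Join $u_{i,I}$ to every level-$i$ vertex of every $B_p$ with $p$ below $I$. If $I$ has height $j\in\{1,\dots,b\}$, these edges have weight
$$\lambda(u_{i,I})=2-\frac1{c-1}+\frac{(a-1-i)\,b+j-1}{c^4}.\tag{1}$$

Put $\gamma(u_{i,I})=c^{-4}$. Hubs inside the copies keep their values of $\lambda$ and $\gamma$. Each hub receives all its edges to the level below in a single step of the construction.

Since $ab/c^4<1/(c(c-1))$, induction shows that every hub $u$ of $X_c$ satisfies
$$1\le\lambda(u)<\lambda(u)+\gamma(u)<2-1/c.\tag{2}$$

Call an edge *light for $u$* if it weighs less than $\lambda(u)+\gamma(u)$. A set $U\subseteq V(X_c)$ is *stable* if the following holds for every hub $u\notin U$: the lower neighbors of $u$ in $U$ meet at most $2/\gamma(u)$ components of the graph formed on $U$ by the edges that are light for $u$.

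By (1) and (2), an edge between two copies is never light for a hub created inside a copy. Hence a stable set restricts to a stable set in each $B_p$ and each $Y_i$.

**Lemma 3.** *Let $c\in\{A,2A,4A,\dots\}$, and let $U$ be stable in $X_c$. If the levels within each component of $X_c[U]$ differ by at most $H$, then $|U|\le A^{8H+26c/A}$.*

*Proof.* The *rise* of $v\in U$ is the highest level in its component minus the level of $v$. Let $z=A^{-8}$. For every admissible $c$, let $Z_c$ be the maximum of $\sum_{v\in U}z^{\operatorname{rise}(v)}$ over stable sets $U$ of $X_c$. We have $Z_1=2$, and $Z_c\ge1$ because a single vertex is stable. We claim that
$$Z_c\le a\,\big(Z_b+2c^4Z_a+4c^4z\,Z_aZ_b\big).\tag{3}$$

Fix a stable set $U$ and a level $i<a$. Call a leaf $p$ *active* if the subgraph of $B_p$ induced by $U$ has a component $K_p$ whose highest level is $i$. Assign an active leaf to its lowest ancestor $I$ with $u_{i,I}\in U$, if there is one.

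Consider an internal node $I$ with $u=u_{i,I}\notin U$. Let $p$ be an active leaf below $I$ that is not assigned to a descendant of $I$. An edge from $K_p$ to the rest of $U$ ends at a hub $u_{i',J}$, where either $i'<i$, or $i'=i$ and $J$ is a proper ancestor of $I$. By (1), this edge is not light for $u$. Each $K_p$ contains a lower neighbor of $u$, so different such leaves give different light components. By stability, there are at most $2c^4$ such leaves.

Applying this at the root shows that at most $2c^4$ active leaves are unassigned. Applying it to the two children of a node shows that at most $4c^4$ leaves are assigned to that node. Here a child that is a leaf contributes at most one, and a child whose hub lies in $U$ contributes none.

Write $\operatorname{rise}'$ for the rise computed inside a copy. It never exceeds the rise in $X_c$. Let $v\in B_p\cap U$ lie in a component of that copy with highest level $i$. If $p$ is assigned to $I$, then this component is adjacent to $u_{i,I}$, so
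$$\operatorname{rise}(v)\ge\operatorname{rise}'(v)+1+\operatorname{rise}'(u_{i,I}).$$
Such vertices $v$ therefore contribute at most $4c^4zZ_aZ_b$ over all assigned leaves, and at most $2c^4Z_a$ over the unassigned ones. The vertices of $Y_i$ contribute at most $Z_b$. Summing over $i$ proves (3).

For $c\le A$, inequality (3) gives
$$Z_c\le(1+8c^4z)Z_{c-1}+4c^4\le(1+1/A)Z_{c-1}+4A^4,$$
so $Z_A\le4eA^5\le16A^5$. For the doubling steps, it gives $Z_{2a}\le128a^5Z_a^2$. Thus $\Psi_a=2^{12}a^5Z_a$ satisfies
$$\Psi_{2a}\le\Psi_a^2,\qquad \Psi_A\le2^{16}A^{10}\le A^{26}.$$
It follows that $|U|z^H\le Z_c\le A^{26c/A}$. ∎

A *gadget* is an induced subgraph of some $X_c$ that contains all upper neighbors of each of its vertices, together with two sets of vertices called its *left ports* and *right ports*.

**Lemma 4.** *Let $N\ge K\ge2$ be integers, let $\kappa=\log_KN$, and let $A=\lceil2^{14}\kappa^2\rceil$. There are a gadget on $N$ vertices and an integer $L\ge0$ such that:*

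*(i) every path in the gadget from a left port to a right port weighs at least $L$;*

*(ii) every stable subset of the gadget with at least $K$ vertices has a component containing both a left and a right port;*

*(iii) $L+6\ge\log K/(32\log A)$.*

*Proof.* Let $c$ be the least element of $\{A,2A,4A,\dots\}$ with $c\ge\log N$. Keep $N$ vertices of $X_c$ of the highest levels. This set contains all its upper neighbors.

We have $c\le A+2\log N$ and $\log A\le\sqrt A$. Therefore
$$\frac{26c}{A}\log A\le26\log A+\frac{52\log N}{\sqrt A}\le26\log A+\frac12\log K.$$
By Lemma 3, a stable set of at least $K$ vertices has a component whose highest and lowest levels differ by at least $\log K/(16\log A)-4$.

Set $L=\max\{0,\lfloor\log K/(32\log A)\rfloor-2\}$, which satisfies (iii). If $L=0$, make every vertex both a left and a right port. Otherwise, the left ports are the vertices with level $0$ modulo $2L$, and the right ports are those with level $L$ modulo $2L$. The component above meets at least $2L$ consecutive levels, which proves (ii). Each edge weighs at least $1$ and changes the level by one, which proves (i). ∎

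**The instance.** Take $q$ disjoint gadgets, with parameters $N_j,K_j,L_j$, and further vertices $s=v_0,v_1,\dots,v_q=t$. We will choose the parameters so that there are $n$ vertices in total and

$(\dagger)$ every set of at least $k$ vertices has at least $K_j$ vertices in gadget $j$, for each $j$.

Join $v_{j-1}$ to the left ports of gadget $j$, and $v_j$ to its right ports, by edges of weight $3$. Give $st$ weight $7$. Put $\Lambda=\sum_j(L_j+6)$, and join all remaining pairs by edges of weight $\Lambda+7$. Every $s$–$t$ path other than $st$ weighs at least $\Lambda$.

**Lemma 5.** *Under $(\dagger)$, no minimum Steiner tree with at least $k$ vertices contains $st$.*

*Proof.* Let $T$ be a minimum Steiner tree with vertex set $U$, where $|U|\ge k$. We first show that the part of $U$ in each gadget is stable.

Suppose that a hub $u\notin U$ violates stability, and write $\lambda,\gamma$ for its parameters. It belongs to the gadget, since it has a lower neighbor there. Choose lower neighbors $x_1,\dots,x_p\in U$ in distinct light components, with $p>2/\gamma$. No edge outside the gadgets is light, so every path of $T$ between two of these vertices has an edge of weight at least $\lambda+\gamma$.

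Add the edges $ux_1,\dots,ux_p$ one at a time. Each edge after the first closes a cycle, from which we delete an edge of $T$ of weight at least $\lambda+\gamma$. The result is a tree containing $U$, and the weight changes by at most
$$p\lambda-(p-1)(\lambda+\gamma)=\lambda+\gamma-p\gamma<0.$$
This contradicts minimality.

By Lemma 4, $U$ now contains a connected set $C_j$ in each gadget that meets both kinds of ports. Suppose that $st\in T$. Deleting it splits $U$ into two sides, and by minimality every path of $G$ between the sides weighs at least $7$. The edges inside each $C_j$ weigh less than $2$. Consecutive members of $\{s\},C_1,\dots,C_q,\{t\}$ are joined by paths of weight at most $6$. Hence $s$ and $t$ lie on the same side, a contradiction. ∎

If the learner outputs $st$ with positive probability, raising $w(st)$ makes its ratio unbounded. Otherwise its ratio is at least $\Lambda/7$. It remains to choose the parameters. Let $f=n-k+1$.

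**Case $n-1\ge2f+1$.** Let $q=\lfloor(n-1)/(2f+1)\rfloor$, so that $q\ge Q/12$. Divide the other $n-q-1$ vertices into gadgets of sizes $N_j\ge2f$, and put $K_j=N_j-f+1$. A set of at least $k$ vertices omits at most $f-1$ vertices, so $(\dagger)$ holds. Since $K_j\ge N_j/2+1$, each gadget has $\kappa\le2$ and $K_j\ge f+1\ge m$. Thus $\Lambda=\Omega(Q\log m)$.

**Case $n-1\le2f$.** Here $Q\le2$. For $k\le3$, the theorem follows from $\rho\ge1$. For $k\ge4$, use one gadget with $N=n-2$ and $K=k-2$. Then $(\dagger)$ holds, $K\ge\sqrt k$, and $\kappa\le2\log_kn$. Thus $\Lambda=\Omega\big(\log k/\log(2\log_kn)\big)$.

Both cases give the stated bound. ∎

### A.4 Proof of Theorem 4

TP-One handles $k\le18$, so let $k\ge19$. Fix $G,s,t$ and the answers to all queries. Let $\mathcal W$ be the set of generic weightings that produce these answers, each scaled so that $d(s,t)=1$. Every weighting $w$ in the convex hull of $\mathcal W$ has two properties:

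**(P1)** For each $k$-set $S$, the answer $T(S)$ is its unique minimum Steiner tree.

**(P2)** If also $s,t\in S$, each segment on the $s$–$t$ path of $T(S)$ weighs at most $1$.

Indeed, both are systems of linear inequalities that hold on $\mathcal W$. The theorem reduces to the following lemma.

**Lemma 6.** *If $n\ge k^{21k^3}$, every positive weighting satisfying (P1) and (P2) has $d(s,t)\le17$.*

To see the reduction, map each $w$ in the convex hull to the vector $(w(P))_P$, indexed by the $s$–$t$ paths. By Lemma 6, this convex set misses the open orthant in which all coordinates exceed $17$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution over paths with expected weight at most $17$ for every $w\in\mathcal W$. The learner samples from this distribution.

*Proof of Lemma 6.* Let $D(r)$ be the largest number of vertices in a closed ball of radius $r$.

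**Step 1: Either $d(s,t)\le2$ or $D(1)>n/(2k)$.** Let $C$ be the union of the unit balls around $s$ and $t$, and suppose that $|C|\le n/k$. Cut a minimum spanning tree into subtrees with exactly one vertex of $C$ each. One of them has at least $k$ vertices. Inside it, grow a subtree $Z$ from its vertex in $C$ until $S=V(Z)\cup\{s,t\}$ has size $k$. By Lemma 1(b), $Z\subseteq T(S)$.

Let $P$ be the $s$–$t$ path of $T(S)$. Suppose that $P$ meets $Z$ in more than one vertex. Then $T(S)=P\cup Z$, and the parts of $P$ before and after $Z$ are single segments or trivial. By (P2), the two distinct ends of $P\cap Z$ both lie in $C$, which is impossible.

So $P$ meets $Z$ in at most one vertex. Then $T(S)$ consists of $P$, $Z$, and possibly a path joining them. Hence $P$ has at most two segments, and $d(s,t)\le2$. We may now assume that $|C|>n/k$, which gives $D(1)>n/(2k)$.

**Step 2: Choosing the terminals.** We choose a ball $B$ with center $u$ and radius $r\le1$, and a set $X\subseteq B\setminus\{s,t,u\}$ of size $p=k-|\{s,t,u\}|$.

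In the *dense case* $D(1/k)\ge k$, take $r=1/k$, a largest ball of this radius, and any such $X$.

In the *sparse case* $D(1/k)<k$, let $r\in(0,1]$ maximize $\ln(D(r)/k)/r^2$. This function is negative on $(0,1/k]$, positive at $1$, and upper semicontinuous. So the maximum is attained, and $r>1/k$. Take a ball with $|B|=D(r)$. The choice of $r$ and Step 1 give
$$D(\xi r)\le k|B|^{\xi^2}\quad(0<\xi\le1),\qquad |B|\ge\Big(\frac n{2k^2}\Big)^{1/k^2}\ge k^{21k-1}.\tag{4}$$

A *labeled forest* is a forest on at most $2k$ vertices of $V$ in which each edge $e=yy'$ has a label $\xi_e\in(0,1]$ with $d(y,y')\le\xi_er$. Its edges need not belong to $G$. We claim that $X$ can be chosen so that every labeled forest with $c$ components and $q$ vertices in $X$ satisfies
$$\sum_e\xi_e^2>q-c-1.\tag{5}$$

Draw $x_1,\dots,x_p$ independently and uniformly from $B$. They are distinct and avoid $s,t,u$, except with probability at most $k^2/|B|$.

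Given a forest violating (5), discard its components that miss $X$. It still violates (5). Root each remaining component at a vertex of $X$, and round the labels up to multiples of $1/(8k)$. The rounded labels satisfy $\sum_e\xi_e^2\le q-c-1/2$.

The *pattern* of this forest records its rooted shape, its rounded labels, and the indices of the $x_i$ at its vertices. There are at most $((2k+2)\cdot8k\cdot k)^{2k}\le k^{8k}$ patterns. By (4), the number of ways to place a violating pattern in $V$, with its roots in $B$, is at most
$$|B|^c\prod_eD(\xi_er)\le k^{2k}|B|^{q-1/2}.$$
Each placement agrees with the random $x_i$ with probability at most $|B|^{-q}$. The total failure probability is therefore at most $k^{10k}|B|^{-1/2}+k^2/|B|<1$. This proves the claim.

**Step 3: Branch points are close to $u$.** Let $T=T(X\cup\{s,t,u\})$, and let $P$ be its $s$–$t$ path. For an interior key vertex $y$ of $P$, let $T_y$ be the component of $T-E(P)$ containing $y$. We show that
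$$u\notin T_y\quad\Longrightarrow\quad d(y,u)\le7.\tag{6}$$

Such a branch contains $q\ge1$ terminals, all in $X$. It can be replaced by shortest paths from these terminals to $u$, so $w(T_y)\le qr$. In the dense case, this already gives $d(y,u)\le(q+1)r\le2$.

In the sparse case, view $T_y$ as a tree on its key vertices, and label each segment $e$ by $\xi_e=w(e)/r$. Each segment lies between a vertex of $X$ and $u$, so $\xi_e\le1$ by Lemma 1(a). We have $\sum_e\xi_e\le q$, while (5) gives $\sum_e\xi_e^2>q-2$. Hence
$$\sum_e\xi_e(1-\xi_e)<2.$$

Call a segment *long* if $\xi_e>1/2$. Let $\nu$ be the number of long segments, and put
$$\alpha=\sum_{e\text{ long}}(1-\xi_e),\qquad\beta=\sum_{e\text{ not long}}\xi_e.$$
The inequalities above give $\alpha+\beta<4$ and $\nu-\alpha+\beta\le q$.

Deleting the long segments leaves $\nu+1$ components. Suppose that $c$ of them meet $X$. Applying (5) to these components gives $\beta>q-c-1$. The number of components that miss $X$ is therefore
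$$\nu+1-c<(q+\alpha-\beta)+1+(\beta+1-q)=\alpha+2.$$

Walk from $y$ toward a vertex of $X$ in $T_y$ until reaching a component that meets $X$, and continue inside that component to a vertex $x\in X$. This path uses fewer than $\alpha+2$ long segments. Thus $d(y,x)\le(\alpha+2+\beta)r<6r$. Since $d(x,u)\le r\le1$, this proves (6).

At most one interior key vertex of $P$ has $u$ in its branch. If there is no other interior key vertex, then $d(s,t)\le2$ by (P2). Otherwise, let $y$ and $y'$ be the first and last of the others. The parts of $P$ from $s$ to $y$ and from $y'$ to $t$ have at most three segments in total. By (P2) and (6),
$$d(s,t)\le3+d(y,u)+d(u,y')\le17.\qquad∎$$
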